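# Optimal Partitions for Mini-Batch Estimation of Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Mini-batch methods bound the Optimal Transport (OT) cost between two datasets by splitting each into $k$ batches and combining the costs of batch-to-batch problems. With the usual partitions, the bound can exceed the true cost by an arbitrary factor, even after all $k^2$ problems are solved. We determine how tight these bounds can be when each dataset is partitioned without seeing the other. For $\ell_1$ and Euclidean costs, we give a randomized partition into $k$ equal batches for which plain mini-batch averaging is within an expected factor $O(\log^2 k)$ of the full OT cost. If batch sizes may vary, fewer than $4k$ solves give a factor $O(\log k)$. Neither factor depends on the batch size, the dimension or the aspect ratio. For $\ell_1$ costs the second result is Pareto-optimal up to constants: $k$ solves are necessary, and no coupling of the batches achieves $o(\log k)$ at any budget.

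## 1 Introduction

When two datasets of $N$ points are too large for an OT solver, it is common to split each into $k$ mini-batches of $n=N/k$ points and average the costs of $k$ small problems (Genevay et al., 2018; Fatras et al., 2020). This average is the cost of a feasible plan, so it bounds the full OT cost from above.

Alvarez-Melis et al. (2022) place this estimator in a family of upper bounds indexed by couplings of the batches. Its tightest member, batch-hierarchical OT (BHOT), needs $k^2$ solves. They give algorithms that approximate BHOT with smaller budgets, and they ask whether other bounds offer a Pareto-optimal trade-off between budget and tightness. Their guarantees are relative to BHOT, however, and BHOT can be far from the true cost. If one dataset is a reshuffled copy of the other, the OT cost is zero while BHOT is typically positive. The loss occurs when the data are partitioned, before any problem is solved.

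In this work we optimize the partition, while keeping the requirement that each dataset is split on its own. Without that requirement the question would be empty, since batches read off an optimal matching give an exact bound. With it, a dataset can be batched once, stored, and compared with other datasets later. On the line, sorting does this with no loss.

We show that in any dimension the optimal loss for $\ell_1$ costs is $\Theta(\log k)$, and that a budget linear in $k$ attains it (Theorems 4.2 and 5.1). Once the partition is chosen well, larger budgets improve the worst-case tightness of this family by at most a constant factor. With exactly equal batches and plain averaging, we obtain $O(\log^2 k)$ (Theorem 4.1). That result changes nothing in the standard estimator except the order in which each dataset is stored.

The construction has two stages. The first places a dataset in a tree whose distances dominate the true ones, so that moving one point changes the placement little. The second packs the tree into batches, so that a change inside a subtree reassigns few points, all within that subtree.

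## 2 Related Work

**Mini-batch optimal transport.** Fatras et al. (2020) analyze the averaging estimator, and Nguyen et al. (2022) couple the batches optimally. The closest work is Alvarez-Melis et al. (2022), whose BHOT-Tree method approximates BHOT within $O(\log^2 N\log^2(d\Phi)\log k)$ using $k$ solves, for dimension $d$ and aspect ratio $\Phi$. Lim et al. (2026) form batches by sorting along a random projection. We know of no earlier rule that partitions each dataset separately and guarantees a factor polylogarithmic in $k$ relative to the full cost.

**Tree-based and fast approximate OT.** Quadtrees approximate high-dimensional OT within polylogarithmic factors (Andoni et al., 2008; Backurs et al., 2020). Chen et al. (2022) obtain $\tilde O(\log N)$ through data-dependent edge weights. The quantity in our Lemma A.2 is a truncated version of their "inspector payment". Assigning a point to the first center within a random radius follows Calinescu et al. (2001) and Fakcharoenphol et al. (2004). Algorithms that process both datasets together can achieve better factors in subquadratic time (Andoni and Zhang, 2023; Beretta et al., 2025). We do not improve their running times.

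**Couplings from shared randomness.** Kleinberg and Tardos (2002), Charikar (2002) and Li and Anantharam (2019) draw one point from each distribution, using a common seed, so that close distributions give close points. Our selection of a batch uses their idea. A partition must also use every point exactly once, which repeated sampling does not ensure.

**History-independent allocation.** Assignments that depend only on the current input and change little under updates are studied by Berger et al. (2022) and Bender et al. (2026). From this area we borrow the device of following one surplus item through successive rounds. We also use rendezvous hashing (Thaler and Ravishankar, 1998). Our impossibility results use isoperimetry in the manner of lower bounds for locality-sensitive hashing (Motwani et al., 2006).

## 3 Bounding Optimal Transport with Mini-Batches

A *dataset* is a multiset of $N=nk$ points in $\{1,\dots,\Delta\}^d$, where $k\ge2$ and $\Delta\ge 2$. The cost is $\|x-y\|=\|x-y\|_1$. The grid only expresses finite precision, and our approximation factors do not depend on $\Delta$. We write $\mu_S$ for the uniform measure on a multiset $S$, and $\mathrm{OT}(S,T)$ for the OT cost between $\mu_S$ and $\mu_T$. The symbol $\log$ denotes the base-2 logarithm, and all constants in $O(\cdot)$ are absolute.

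### 3.1 Bounds from batch couplings

Let $X$ and $Y$ be partitioned into batches $X^s$ and $Y^t$. Let $W$ be a coupling of the mass vectors $(|X^s|/N)_s$ and $(|Y^t|/N)_t$. Mixing the optimal batch plans with weights $W_{st}$ gives a plan between $X$ and $Y$ (Alvarez-Melis et al., 2022). Therefore

$$\mathrm{OT}(X,Y)\le \mathcal B(W):=\sum_{s,t}W_{st}\,\mathrm{OT}(X^s,Y^t).\tag{1}$$

Plain averaging takes $k$ equal batches and $W=I/k$, and BHOT minimizes over $W$. The *budget* is the number of batch problems solved. When batches have at most $n$ points, the budget is at least $k$.

### 3.2 Partition rules

A *partition rule* takes a random seed and one dataset, and returns a partition into named batches of at most $n$ points. The same seed is used for every dataset. A method has *distortion* at most $D$ if, for all $X$ and $Y$, the expected value of its bound is at most $D\cdot\mathrm{OT}(X,Y)$.

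The bound (1) is valid for every seed. By Markov's inequality, the smallest of the bounds from $T$ independent seeds is at most $2D\cdot\mathrm{OT}(X,Y)$ with probability at least $1-2^{-T}$.

## 4 Upper Bounds via Stable Partitions

### 4.1 Main guarantees

**Theorem 4.1 (Plain averaging).** *There is a partition rule that returns $k$ numbered batches of exactly $n$ points such that, for all datasets $X,Y$,*

$$\mathbb E\Big[\frac1k\sum_{s=1}^k\mathrm{OT}(X^s,Y^s)\Big]\le O(\log^2k)\cdot\mathrm{OT}(X,Y).$$

**Theorem 4.2 (Optimal tightness at linear budget).** *There is a partition rule that returns at most $2k$ batches of at most $n$ points, with the following property. From the names and sizes of the batches of $X$ and $Y$ alone, one can draw a coupling $W$ with fewer than $4k$ nonzero entries such that*

$$\mathbb E\,\mathcal B(W)\le O(\log k)\cdot\mathrm{OT}(X,Y).$$

Both theorems also hold for Euclidean costs. Embed the Euclidean grid into a scaled $\ell_1$ grid with constant distortion (Figiel et al., 1977), and partition the images.

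For $n=1$, Theorem 4.1 is a substitute for sorting in arbitrary dimension. Each dataset is ordered separately, and matching by index costs $O(\log^2N)$ times the optimum in expectation.

We describe the rules for datasets of distinct points. Appendix A.3 handles repeated points. All random variables introduced below are independent parts of the seed.

### 4.2 From points to addresses

Let $\zeta_1,\zeta_2,\zeta_3$ be uniform on $[0,1)$.

**Cells.** A *cut* is a pair $(i,z)$ with $1\le i\le d$ and $z\in\{1,\dots,\Delta-1\}$. Its lower side is $\{x:x_i\le z\}$. Exactly $\|x-y\|$ cuts separate $x$ from $y$. Each cut *arrives* at an exponential time of rate 1.

For $q\in\mathbb Z$, the cuts that have arrived by time $t_q=2^{q+\zeta_1}$ divide the grid into *cells* of level $q$. Cells of different levels are regarded as distinct. We keep the levels starting from the last one at which no cut has arrived. The cells then form a rooted tree that does not depend on the data.

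**Marked cells.** For a cell $Q$, put $m(Q)=|X\cap Q|$ and

$$\mathrm{rk}(Q)=\max\big\{0,\ \lceil\log_{4/3}(m(Q)/n)-\zeta_2\rceil\big\},$$

with rank 0 for empty cells. Call $Q$ *large* if its rank is positive, and *small* otherwise. Large cells have more than $n$ points, small cells have fewer than $4n/3$, and the root is large.

A large cell is *marked* if it is the root or its rank is less than its parent's. Each point lies in at most $h=\lceil\log_{4/3}k\rceil$ marked cells. If $Q$ is large and $\hat Q$ is the deepest marked cell among $Q$ and its ancestors, the two have equal rank. Hence

$$m(Q)\ge\tfrac34\,m(\hat Q).\tag{2}$$

**Centers.** The center $c(S)$ of a nonempty set is its coordinatewise trimmed mean,

$$c(S)_i=3\int_{1/3}^{2/3}\phi_i(p)\,dp,$$

where $\phi_i$ is the quantile function of coordinate $i$ under $\mu_S$.

**Addresses.** Put $r_l=2^{\zeta_3-l}d\Delta$ for $l=0,\dots,L$, where $L$ is fixed so that $r_L\le1/N$ always. For $y\in X$, let $a_l(y)$ be the highest marked cell $Q\ni y$ with $\|y-c(X\cap Q)\|\le r_l$, if there is one. In particular, $a_0(y)$ is the root. The *address* of $y$ is the string

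$$A(y)=\big(a_0(y),\dots,a_j(y),\ \mathrm{end}(y)\big).$$

Here $j\le L$ is the last index at which $a_j(y)$ exists, and $\mathrm{end}(y)$ is a terminal symbol naming the highest small cell containing $y$.

All strings of this form are the leaves of an *address tree*, whose internal nodes are their nonempty proper prefixes. The node $v=(a_0,\dots,a_l)$ has *scale* $r(v)=r_l$. Define an ultrametric $\rho$ on pairs (point, leaf). It is zero on identical pairs, and otherwise equals the scale of the deepest internal node above both leaves. For two assignments $A,A'$ of the same points to leaves, put

$$\rho(A,A')=\sum_y\rho\big((y,A(y)),(y,A'(y))\big).$$

**Proposition 4.3 (Stable addresses).**

1. *Each leaf receives fewer than $4n/3$ points, and $\|y-z\|\le2\rho((y,A(y)),(z,A(z)))$ for all $y,z\in X$.*
2. *Let $X'$ be obtained from $X$ by moving one point $x$ to $x'\notin X$, and put $\delta=\|x-x'\|$. Identifying $x$ with $x'$, the two address maps satisfy $\mathbb E\,\rho(A,A')=O(\delta\log k)$.*

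### 4.3 From addresses to mini-batches

The second stage takes $N$ linearly ordered items assigned to leaves, with at most $3n$ items per leaf. To order the points, give the cuts a second family of arrival times. Put $y\prec z$ if $y$ is on the lower side of the first cut separating them.

Draw $\xi$ uniformly from $\{0,\dots,n-1\}$, and draw $\theta_v$ uniformly from $[0,1)$ for each node $v$. Let $m_v$ be the number of items at or below $v$.

**Quotas.** Put $G_v=0$ at leaves and $G_v=k$ at the root. At other nodes put $G_v=\max\{0,\lfloor(m_v-\xi)/n\rfloor\}$. At an internal node define

$$g_v=G_v-\sum_{u\text{ child of }v}G_u,\qquad e_v=m_v-nG_v.$$

Because all nodes use the same $\xi$, we have $g_v\ge0$. Also $0\le e_v<2n$, the root has $e_v=0$, and $\sum_vg_v=k$.

**Exports and pools.** Each node passes a list, its *export*, to its parent. A leaf exports all its items, sorted and then cyclically rotated by $\lfloor\theta_vm_v\rfloor$.

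An internal node concatenates its children's exports in a fixed order of their names. This gives a list of length $I=e_v+ng_v$. The node exports the $e_v$ cyclically consecutive entries following position $\lfloor\theta_vI\rfloor$, *keeping their original order*. The other $ng_v$ entries form its *pool*. The entries of the pool that come from one child form a *piece*, which is a list of at most $3n$ items.

**Splitting a pool.** Draw uniform keys $\eta_{v,i,u}$ for all $i\ge1$ and all children $u$ of $v$. There are two variants.

- *Equal sizes (Theorem 4.1).* For $i=g_v,g_v-1,\dots,1$, concatenate what remains of the pieces in increasing order of $\eta_{v,i,u}$. The first $n$ items become batch $(v,i)$.
- *Variable sizes (Theorem 4.2).* Send piece $u$ to the bucket $i\le g_v$ that minimizes $\eta_{v,i,u}$. Cut each bucket, in pool order, into consecutive runs of $n$ items, the last possibly shorter. Run $j$ of bucket $i$ is batch $(v,i,j)$. This gives at most $2g_v$ batches.

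**Numbering equal batches.** Node $v$ has $G_v$ *slots*. Its own $g_v$ batches and its children's slots are $G_v$ objects in total. Assign these objects to the slots of $v$ by the equal-size rule, using batch size 1, fresh keys, and one piece per object. Following the assignments up to the root gives each batch a distinct number in $\{1,\dots,k\}$.

**Selecting a batch.** To treat both variants together, we select a batch $\sigma$ with probability $|\sigma|/N$. For equal sizes, we take a uniform batch number.

For variable sizes, we walk down from the root. The options at $v$ are its batches, weighted by size, and its children $u$, weighted by $nG_u$. Choose the option $o$ of positive weight that minimizes $E_o/\text{weight}(o)$, where $E_o$ is a rate-1 exponential attached to the name $o$. Stop when a batch is chosen.

Put $\Lambda=\log k$ for equal sizes and $\Lambda=1$ for variable sizes.

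**Proposition 4.4 (Stable packing).** *Let $A,A'$ assign the same ordered items to leaves, each with fewer than $4n/3$ items per leaf. Regard the two selected batches $\sigma,\sigma'$ as sets of pairs (item, leaf). Then*

$$N\cdot\mathbb E\,\mathrm{OT}_\rho(\sigma,\sigma')\le O(\Lambda)\cdot\rho(A,A').$$

### 4.4 Complexity of partitioning

Given oracle access to the seed, either partition can be computed in expected time $\tilde O(N(d+k))$, where $\tilde O$ hides powers of $\log(Nd\Delta)$. When $k\le n$, this is at most the time needed to form $k$ batch cost matrices, up to those factors. Theorem 4.2 counts OT solves, and we do not optimize the time needed to draw its coupling.

## 5 Limits of the Trade-off between Budget and Tightness

A *block* is a set of pairs $X^s\times Y^t$.

**Theorem 5.1 (Necessary distortion).** *Consider any partition rule on $\{0,1\}^d$, with $N\ge4$ and $d=\lceil80\ln N\rceil$.*

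1. *If the rule always returns at most $N/2$ batches, then every bound of the form (1), including BHOT, has distortion at least $\frac1{17}\log k$.*
2. *Let $k\le B\le N/4$. Any method whose bound is the cost of a transport plan supported on at most $B$ blocks has distortion at least*
$$\frac{\log k}{9\log(16B/k)}.$$
*The blocks and the plan may depend arbitrarily on both datasets.*

Some limit on the number of batches is needed in part 1, because BHOT on singletons is the full problem. For $n\ge4$, part 1 shows that Theorem 4.2 has both the smallest budget and the smallest distortion in this family, up to constants. Part 2 shows that no other way of building a plan from $O(k)$ blocks does better, once $n$ exceeds a constant.

| Method | Partition | Budget | Distortion |
|---|---|---|---|
| Plain averaging | arbitrary | $k$ | unbounded |
| BHOT | arbitrary | $k^2$ | unbounded |
| Plain averaging | Theorem 4.1 | $k$ | $O(\log^2k)$ |
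| Sparse coupling | Theorem 4.2 | $<4k$ | $O(\log k)$ |
| Any coupling | any rule with $\le N/2$ batches | any | $\Omega(\log k)$ |

**Table 1.** Worst-case tightness relative to the full OT cost, for $\ell_1$ costs and $n\ge4$.

## 6 Discussion

The worst-case tightness of mini-batch bounds is governed by the partition. With a suitable partition, a linear budget is as good as a quadratic one up to constants, and the remaining loss is $\Theta(\log k)$.

Two gaps remain. For exactly equal batches, the optimal distortion lies between $\Omega(\log k)$ and $O(\log^2k)$. For Euclidean costs our upper bounds hold, but we have not proved a matching lower bound. Our results also assume datasets of equal size with uniform weights. We have not optimized constants or evaluated the rules empirically.

## A Proofs

### A.1 Proof of Proposition 4.3

Points in one leaf share a small cell. Points below a node $(a_0,\dots,a_l)$ are all within $r_l$ of $c(X\cap a_l)$. This proves part 1. For part 2 we use two lemmas.

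**Lemma A.1.** *For nonempty finite sets $S,T$, we have $\|c(S)-c(T)\|\le3\,\mathrm{OT}(S,T)$. If $T\subseteq S$ and $|T|\ge\frac34|S|$, then for every point $x$,*

$$\|c(S)-x\|\le\frac{12}{|T|}\sum_{y\in T}\|y-x\|.$$

*Proof.* On the line, the OT cost is the $L^1$ distance between quantile functions. Summing over coordinates gives the first claim.

For the second, suppose $c(S)_i\ge x_i$. At least $|S|/3$ points of $S$ have coordinate $i$ at least $c(S)_i$, and at least $|S|/12$ of them lie in $T$. So

$$\sum_{y\in T}|y_i-x_i|\ge\frac{|S|}{12}\,|c(S)_i-x_i|.$$

The case $c(S)_i<x_i$ is symmetric. Sum over $i$. ∎

For a cell $Q\ni x$, let $R(Q)$ be the average of $\|y-x\|$ over $y\in X\cap Q$. Let $\Sigma$ be the sum of $R(Q)$ over the cells $Q\ni x$ such that $m(Q)>n$ and the child of $Q$ containing $x$ does not contain $x'$. Define $\Sigma'$ by exchanging $(X,x)$ and $(X',x')$. These sums do not depend on $\zeta_2$ or $\zeta_3$.

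**Lemma A.2.** *Both $\mathbb E\Sigma$ and $\mathbb E\Sigma'$ are at most $4\delta\log(1+k)$.*

*Proof.* For $S\subseteq X$ with $x\in S$, let $S_t$ be the set of points of $S$ not separated from $x$ by time $t$. Put

$$F_S(t)=\frac1{|S_t|+n}\sum_{y\in S_t}\|y-x\|.$$

A cut that removes $b$ points from $S_t$ lowers $\ln(|S_t|+n)$ by at least $b/(|S_t|+n)$. The sum of $b$ over the cuts that have not arrived is $\sum_{y\in S_t}\|y-x\|$, and each arrives at rate 1. Therefore $-\frac{d}{dt}\mathbb E\ln(|S_t|+n)\ge\mathbb EF_S(t)$, and

$$\int_0^\infty\mathbb EF_S(t)\,dt\le\ln(1+k).\tag{3}$$

Let $\gamma$ range over the $\delta$ cuts separating $x$ from $x'$, with arrival times $T_\gamma$. Then

$$\Sigma\le2\sum_\gamma\sum_{q\in\mathbb Z}\mathbf 1\{T_\gamma\le2t_q\}\,F_X(t_q).$$

Let $X_\gamma$ be the part of $X$ on the same side of $\gamma$ as $x$. If $T_\gamma\le t$, then $F_X(t)=F_{X_\gamma}(t)$, and the latter is independent of $T_\gamma$. Given the history up to time $t$, the event $t<T_\gamma\le2t$ has probability at most $t$. Thus

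$$\mathbb E\big[\mathbf 1\{T_\gamma\le2t\}F_X(t)\big]\le t\,\mathbb EF_{X_\gamma}(t)+t\,\mathbb EF_X(t).$$

For any $f\ge0$ we have $\mathbb E_{\zeta_1}\sum_qt_qf(t_q)=\frac1{\ln2}\int_0^\infty f$. Applying (3) twice for each $\gamma$ proves the lemma. ∎

**Step 1: averaging over the radii.** For each point $y$, list its marked cells from the root down, followed by $\mathrm{end}(y)$. Call $y$ *disturbed* if this list differs between $X$ and $X'$. Let $Q_0,\dots,Q_j$ be the marked cells in the common prefix of the two lists. Let $\ell_i$ and $\ell'_i$ be the distances from $y$ to the center of $Q_i$ in the two datasets.

Suppose the two addresses of $y$ differ, and their deepest common node has scale $r_l$ with $l<L$. One possibility is that $r_{l+1}$ lies between $\ell_i$ and $\ell_i'$ for some $i$. Otherwise the tests $\ell_i\le r_{l+1}$ and $\ell_i'\le r_{l+1}$ agree for every $i$. They must then all fail, and $y$ must be disturbed, because the next symbols of the addresses differ.

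The expected sum of the radii lying in an interval is at most its length divided by $\ln2$. Since $r_l=2r_{l+1}$, the contribution of $y$ to $\mathbb E_{\zeta_3}\rho(A,A')$ is at most

$$\frac1N+3\sum_{i\le j}|\ell_i-\ell_i'|+2\cdot\mathbf 1\{y\text{ disturbed}\}\min_{i\le j}\min(\ell_i,\ell_i').\tag{4}$$

**Step 2: movement of centers.** We sum $\sum_i|\ell_i-\ell_i'|$ over all $y$, using Lemma A.1.

- The motion of $x$ itself contributes at most $h\delta$.
- A marked cell $Q$ containing both $x$ and $x'$ has its center moved by at most $3\delta/m(Q)$. It contributes at most $3\delta$, and there are at most $h$ such cells.
- A cell $Q$ that is marked in both datasets and contains $x$ but not $x'$ has its center moved by at most $3R(Q)/(m(Q)-1)$. It lies in the common prefix of at most $m(Q)-1$ points, so it contributes at most $3R(Q)$. Here $R(Q)$ is a term of $\Sigma$. Cells containing only $x'$ are symmetric.

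Other centers do not move. The total is at most $4h\delta+3\Sigma+3\Sigma'$.

**Step 3: disturbed points.** Suppose first that $x$ is disturbed, and let $P$ be the deepest cell containing both $x$ and $x'$. The ranks of $P$ and its ancestors are unchanged, so $P$ must be large and $\hat P$ lies in the common prefix. By (2) and Lemma A.1, the minimum in (4) is at most $12R(P)\le12\Sigma$.

Any other disturbed point $y$ lies in a cell whose rank changes. Let $Q$ be the highest such cell and $P$ its parent. The cell $Q$ contains exactly one of $x,x'$, and by symmetry we treat the case $x\in Q$. Then $m(Q)>n$, the cell $P$ is large, and $\hat P$ lies in the common prefix for $y$. The minimum in (4) is at most $\|y-x\|+12R(P)$. Summing over $y\in X\cap Q$ gives at most

$$m(Q)\big(R(Q)+12R(P)\big).$$

Over $\zeta_2$, the rank of $Q$ changes with probability at most $\log_{4/3}\frac{m(Q)}{m(Q)-1}\le7/m(Q)$. Both $R(Q)$ and $R(P)$ are terms of $\Sigma$. Summing over $Q$, these minima have expected total at most $91(\Sigma+\Sigma')$.

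Summing (4) over $y$ now gives $\mathbb E\rho(A,A')=O(1+h\delta+\mathbb E\Sigma+\mathbb E\Sigma')$. Since $\delta\ge1$, Lemma A.2 completes the proof. ∎

### A.2 Proof of Proposition 4.4

An *edit* inserts or deletes one entry of a list. In a pool, an edit acts within one piece. An item that is deleted or inserted is counted as changing batch.

#### Step 1: Splitting one pool

**Lemma A.3.** *Consider pools whose pieces have at most $3n$ items, and take expectations over the keys.*

1. *Each piece is divided among batches in $O(\Lambda)$ intervals in expectation.*
2. *Suppose two pools of sizes $gn$ and $g'n$ differ by $\kappa$ edits, where $g,g'\le k$ and $|g-g'|\le1$. Then $O(\Lambda\kappa)$ items change batch in expectation.*

*Proof for equal sizes.* Say that a piece is *reached* in a round if at most $n$ items precede it. Suppose the other pieces hold $M$ items, and condition on the key $z$ of this piece. Each other piece precedes it independently with probability $z$. If $H$ is the number of preceding items, then

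$$\Pr(H\le n)\le e^{1/3}\,\mathbb Ee^{-H/(3n)}\le e^{1/3}\exp\Big(-(1-e^{-1})\frac{zM}{3n}\Big).$$

The second inequality uses $1-e^{-s}\ge(1-e^{-1})s$ on $[0,1]$. Integrating over $z$ bounds the probability by $7n/M$. The remaining pool shrinks by $n$ in each round, and $M$ is at least its size minus $3n$. So if one piece is specified before each round, possibly adaptively, the expected number of rounds in which the specified piece is reached is $O(\log k)$. Each round takes a prefix of what remains of a piece, and part 1 follows.

For part 2, first compare two pools that differ by one surplus item, letting a round take everything if fewer than $n$ items remain. If the surplus item is not among the first $n$ items of the larger list, both runs take the same batch. Otherwise the smaller run takes the next item instead, if there is one, and that item becomes the surplus item. Only items that are surplus at some time can change batch. The surplus item changes only when its piece is reached, which happens $O(\log k)$ times in expectation.

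If $g=g'$, apply this to each edit, performing deletions before insertions so that the size bounds persist. If $g'=g+1$, then $\kappa\ge n$. After round $g+1$, the remainder of the larger pool is within $2\kappa$ edits of the smaller one. The remaining keys are independent of that round, so the case $g=g'$ applies.

*Proof for variable sizes.* A piece meets at most four runs, which proves part 1.

Now use $g\ge1$ buckets for a pool of at most $(g+1)n$ items. An edit in a bucket of size $b$ changes the batch of at most $1+b/n$ items. The bucket of the edited piece has expected size at most $3n+(g+1)n/g\le5n$. This proves part 2 when $g=g'$.

If $g'=g+1\ge2$, first delete from the larger pool the pieces sent to bucket $g+1$. They hold $n\le\kappa$ items in expectation. Whether a piece goes to that bucket is independent of which of its first $g$ keys is smallest, so the preceding estimate applies to the remaining edits. If $g=0$ and $g'=1$, there are only $n\le\kappa$ items. ∎

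#### Step 2: Following an export upward

Let $v$ be a node other than the root. The batch that eventually receives a given *position* of its export is determined by the export lengths and by the randomness at the proper ancestors of $v$. It does not depend on which item occupies the position. Let $J_v$ be the number of pairs of consecutive positions sent to different batches. Put $J_v=0$ at the root.

**Lemma A.4.** *For every $\xi$, we have $\mathbb E[J_v\mid\xi]=O(\Lambda)$.*

*Proof.* Internal nodes preserve the order of what they export. So the positions from $v$ that reach a given ancestor form an interval of its incoming list, and they all come from one child.

An ancestor with $g=0$ exports everything. An ancestor with $g\ge1$ exports each position with probability $e/(e+ng)\le2/3$. Hence at most $3n(2/3)^{i-1}$ positions reach the $i$-th such ancestor in expectation. There, two adjacent positions are split between export and pool with probability at most $2/n$. The expected number of consecutive pairs from $v$ that are ever split in this way is at most $\sum_{i\ge1}6(2/3)^{i-1}=18$.

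The positions therefore enter at most 19 pools in expectation, and in each pool they lie in a single piece. The keys are independent of the variables $\theta$, so Lemma A.3(1) gives $\mathbb E[J_v\mid\xi]\le18+19\cdot O(\Lambda)$. ∎

#### Step 3: Moving one item a short way

Call a move *elementary at $v$* if it takes one item between two leaves, one of which is a child of $v$, while the other is a child of $v$ or of an internal child $u$ of $v$.

**Lemma A.5.** *Suppose every leaf holds at most $3n$ items before and after an elementary move at $v$. Then $N\cdot\mathbb E\,\mathrm{OT}_\rho(\sigma,\sigma')=O(\Lambda\,r(v))$.*

*Proof.* Only the counts of the two leaves and of $u$ change. The quota $G_u$ changes by at most one, and does so with probability at most $1/n$ over $\xi$. Put $\kappa=1+n|G_u-G_u'|$, or $\kappa=1$ if there is no $u$. Then $\mathbb E\kappa\le2$.

The exports of the two leaves change by $O(1)$ edits. At an internal node, one edit of the incoming list, or a unit change of $e$, moves the ends of the exported cyclic interval by $O(1)$ entries. (For intermediate lists shorter than $e$, export everything.) So the export and pool of $u$ change by $O(\kappa)$ edits, and then so do those of $v$. By Lemma A.3, $O(\Lambda)$ items in these two pools change batch in expectation.

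The export of $v$ keeps its length, so the map from its positions to batches is unchanged. Each unedited item in it shifts by $O(\kappa)$ positions. Hence $O(\kappa(J_v+1))$ of its items change batch. No other item changes batch.

Let $Z$ count all items that change batch, including the moved item. By Lemma A.4, $\mathbb EZ=O(\Lambda)$. All these items lie below $v$, where $\rho$-distances are at most $r(v)$.

*Equal sizes.* Slot assignments change only if $G_u$ does, and then only at $u$ and $v$. At each of these nodes the objects change by $O(1)$ edits. By Lemma A.3 with batch size 1, $O(\log k)$ objects change slot in expectation. Each represents one batch whose items lie below $v$. This happens with probability at most $1/n$, so it affects $O(\log k)$ further items in expectation.

Every batch number holds $n$ items before and after the move. Matching the items it loses to those it gains costs at most $r(v)$ per item, which proves the claim.

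*Variable sizes.* Let $w,w'$ be the two weight vectors at a node, and let $\overline w,\underline w$ be their entrywise maximum and minimum. Both walks choose $o$ if $E_o/\underline w_o<E_{o'}/\overline w_{o'}$ for all $o'\ne o$. This event has probability at least $\underline w_o/\|\overline w\|_1$. So the choices differ with probability at most $\|w-w'\|_1/\|\overline w\|_1$.

The first walk reaches that node with probability $\|w\|_1/N$, and weights change only at $u$ and $v$. The selected names therefore differ with probability $O((Z+\kappa)/N)$. In that case both batches lie below $v$, and the cost is at most $r(v)$.

Suppose instead that the same name is selected, with contents $S$ and $S'$. Either both lie below $v$, or they have equal size and differ only in items below $v$. In both cases $\mathrm{OT}_\rho(S,S')\le r(v)|S\triangle S'|/|S|$. This name is selected in both runs with probability at most $|S|/N$. Summing over names gives at most $2Zr(v)/N$. ∎

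#### Step 4: Arbitrary changes

Attach a spare leaf to every internal node. Empty leaves have no effect on the procedure. Change $A$ into $A'$ one item at a time. Route the item from its old leaf to its new leaf through the spare leaves of the internal nodes on the path between them.

Every step is elementary, and no leaf ever holds more than $8n/3$ items. Scales double at each step toward the root, so the scales of an item's steps sum to at most four times its contribution to $\rho(A,A')$. Lemma A.5 and the triangle inequality prove Proposition 4.4. ∎

### A.3 Proofs of Theorems 4.1 and 4.2

Write $\sigma(X)$ for the batch selected from $X$. For $X,X'$ as in Proposition 4.3, we first show that

$$N\cdot\mathbb E\,\mathrm{OT}(\sigma(X),\sigma(X'))=O(\Lambda\,\delta\log k).\tag{5}$$

Let $\sigma_1\subseteq X$ be the batch selected when the second stage uses the order of $X$ and the addresses $A'$.

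**Changing the addresses.** Proposition 4.4 bounds the $\rho$-cost between $\sigma(X)$ with addresses $A$ and $\sigma_1$ with addresses $A'$. Restoring the addresses $A$ in $\sigma_1$ costs at most $\rho(A,A')/N$ in expectation, since batches are selected in proportion to their sizes. Both batches then carry the addresses $A$, so Proposition 4.3(1) applies. With Proposition 4.3(2), this gives

$$N\cdot\mathbb E\,\mathrm{OT}(\sigma(X),\sigma_1)\le O(\Lambda)\,\mathbb E\rho(A,A')=O(\Lambda\,\delta\log k).$$

**Changing the order.** Now keep the addresses $A'$ and replace $x$ by $x'$. This changes only the list at one leaf $u$, which has $m$ items. All batch names, numbers and sizes stay the same. The uniform rotation at $u$ is independent of the order and of the map from positions to batches. So any two consecutive places in the sorted list go to different batches with conditional probability at most $(J_u+1)/m$.

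Each point between $x$ and $x'$ in the sorted list shifts by one place. Let $z_1,\dots,z_p$ be those that change batch, listed from $x$ toward $x'$. The batches change by the replacements $x\to z_1,\ z_1\to z_2,\ \dots,\ z_p\to x'$. Their total length is at most $\delta+2\sum_i\|z_i-x\|$.

A point $y$ lies between $x$ and $x'$ only if the first cut that splits $\{x,x',y\}$ separates $x$ from $x'$. This has probability at most $\delta/\|y-x\|$. Summing over the points of the leaf and using Lemma A.4,

$$N\cdot\mathbb E\,\mathrm{OT}(\sigma_1,\sigma(X'))\le\delta+2\delta\,\mathbb E(J_u+1)=O(\Lambda\delta).$$

This proves (5).

**Repeated points.** Replace the $j$ copies of each point $x$ by $(Nx,1),\dots,(Nx,j)$ in the grid $\{1,\dots,N\Delta\}^{d+1}$. Apply the rule there and project back. Moving one copy a distance $\delta\ge1$ moves one lifted point a distance at most $2N\delta$. Projection shrinks distances by a factor of at least $N$. So (5) holds for multisets.

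**Conclusion.** Transform $X$ into $Y$ one point at a time along an optimal matching. The lengths of the moves sum to $N\cdot\mathrm{OT}(X,Y)$. By (5) and the triangle inequality,

$$\mathbb E\,\mathrm{OT}(\sigma(X),\sigma(Y))\le O(\Lambda\log k)\cdot\mathrm{OT}(X,Y).\tag{6}$$

For equal sizes, the left side is the expected mini-batch average. This proves Theorem 4.1.

For variable sizes, fix the two partitions. Let $\overline W_{st}$ be the probability, over the variables $E_o$, of selecting batch $s$ from $X$ and batch $t$ from $Y$. This is a coupling of the batch masses, and it is determined by the names and sizes. The left side of (6) equals $\mathbb E\,\mathcal B(\overline W)$.

Write $\overline W$ as a convex combination of vertices of the transportation polytope, and draw a vertex $W$ with those weights. By linearity the expected bound is unchanged. The support of a vertex is a forest on at most $4k$ batches, so $W$ has fewer than $4k$ nonzero entries. This proves Theorem 4.2. ∎

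**Computational efficiency.** The earliest arrival among an interval of cuts can be sampled consistently in $O(\log\Delta)$ steps by descending a dyadic tree of minima. So locating a point in a cell, or comparing two points under $\prec$, takes time $\tilde O(d)$. The expected number of cell levels needed and the depth of the address tree are both $O(\log(Nd\Delta))$. Addresses, exports and pools therefore take time $\tilde O(Nd)$. Splitting the pools takes $k$ rounds in total, each of cost $\tilde O(N)$. Numbering takes $\tilde O(k^2)$ per level.

### A.4 Proof of Theorem 5.1

We use two standard inequalities for a uniform point $\omega$ of a Boolean cube and a subset $E$ of the cube. Let $\omega^b$ be $\omega$ with bit $b$ flipped. The edge-isoperimetric inequality (Harper, 1964) states that

$$\sum_b\Pr(\omega\in E,\ \omega^b\notin E)\ge\Pr(E)\log\frac1{\Pr(E)}.\tag{7}$$

Let $\omega'$ be obtained by flipping each bit independently with probability $\varepsilon\le1/2$. The small-set expansion theorem (O'Donnell, 2014, §9.5) states that

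$$\Pr(\omega\in E,\ \omega'\in E)\le\Pr(E)^{1/(1-\varepsilon)}.\tag{8}$$

Let $\omega=(x_1,\dots,x_N)$ be uniform in $\{0,1\}^{Nd}$. By Hoeffding's inequality, two independent uniform points are at distance less than $d/4$ with probability at most $e^{-d/8}\le N^{-10}$. Let $\Omega$ be the event that all pairwise distances are at least $d/4$. Then $\Pr(\Omega^c)\le N^{-8}/2$.

Fix the seed. Put $f_{ij}(\omega)=1/|S|$ if $\omega\in\Omega$ and $x_i,x_j$ lie in the same batch $S$, and put $f_{ij}(\omega)=0$ otherwise. The rule sees only the multiset, so symmetry gives

$$\Pr(f_{ij}>0)\le\frac{n-1}{N-1}\le\frac1k\qquad(i\ne j).\tag{9}$$

**Part 1.** On $\Omega$, the sum $\sum_{i\ne j}f_{ij}$ equals $N$ minus the number of batches, so it lies between $N/2$ and $N$. Apply (7) and (9) to the sets $\{f_{ij}>t\}$ and integrate over $t\ge0$. This gives

$$\sum_b\mathbb E\sum_{i\ne j}\big(f_{ij}(\omega)-f_{ij}(\omega^b)\big)_+\ge\frac N2\Pr(\Omega)\log k.\tag{10}$$

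Suppose $\omega,\omega^b\in\Omega$, and regard batches as sets of indices. Including the diagonal, $f/N$ is the probability distribution $\sum_S\frac{|S|}N\,\mu_S\otimes\mu_S$. By convexity of total variation, any coupling $W$ of the two partitions satisfies

$$\frac1N\sum_{i\ne j}\big(f_{ij}(\omega)-f_{ij}(\omega^b)\big)_+\le2\sum_{S,S'}W_{SS'}\,\mathrm{TV}(\mu_S,\mu_{S'})\le\frac8d\,\mathcal B(W).$$

The last step holds because points with different indices are at distance at least $d/4$.

The two datasets have OT cost at most $1/N$. So distortion $D$ implies that the expectation of $\mathcal B(W)$ is at most $D/N$. Average (10) over the seed, and bound the inner sum by $N$ when $\omega^b\notin\Omega$. Since there are $Nd$ bits,

$$8ND+N^2d\,\Pr(\Omega^c)\ge\frac N2\Pr(\Omega)\log k.$$

For $N\ge4$ we have $Nd\Pr(\Omega^c)/8<10^{-3}$ and $\Pr(\Omega)>0.999$. Hence $D\ge\frac1{17}\log k$.

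**Part 2.** Put $\varepsilon=\log(16B/k)/\log k$. We may assume $\varepsilon<1/9$, since distortion is always at least 1. Let $X$ and $Y$ be given by $\omega$ and $\omega'=(y_1,\dots,y_N)$. Then $\mathbb E\,\mathrm{OT}(X,Y)\le\varepsilon d$.

Let $\Omega'$ be the event that $\omega,\omega'\in\Omega$ and $\|x_i-y_j\|\ge d/4$ for all $i\ne j$. It has probability at least $1-2N^{-8}$. On $\Omega'$, let $z_{st}$ count the indices $i$ with $x_i\in X^s$ and $y_i\in Y^t$. By (8) and (9),

$$\mathbb E\Big[\mathbf 1_{\Omega'}\sum_{s,t}z_{st}(z_{st}-1)\Big]\le N^2k^{-1-\varepsilon}=\frac{N^2}{16B}.$$

We have $z\le1+\sqrt{z(z-1)}$ for integers $z\ge0$. By Cauchy–Schwarz, any $B$ blocks therefore contain at most

$$B+\Big(B\sum_{s,t}z_{st}(z_{st}-1)\Big)^{1/2}$$

of the pairs $(x_i,y_i)$. The expectation of this quantity on $\Omega'$ is at most $B+N/4\le N/2$.

On $\Omega'$, if $(x_i,y_i)$ lies in no chosen block, all the mass of $x_i$ travels a distance of at least $d/4$. The expected cost of the plan is thus at least $\frac d4\big(\Pr(\Omega')-\frac12\big)\ge d/9$. Comparing with $\mathbb E\,\mathrm{OT}(X,Y)\le\varepsilon d$ gives $D\ge1/(9\varepsilon)$. ∎
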